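# Optimal Randomized Learning-Augmented Algorithms for Online Vertex Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal robustness–consistency tradeoff of randomized algorithms for online weighted vertex cover with local advice. On general graphs, Lu, Ren, and Liu gave a $(1+\frac1\lambda)$-robust and $(1+\lambda)$-consistent algorithm, showed that it is optimal among deterministic algorithms, and left the randomized case open. For every $\lambda\in(0,1]$, we give a randomized algorithm that is $(1+\frac1\lambda)$-robust and $(1+\Gamma\lambda)$-consistent, where $\Gamma\approx0.8114$ is an explicit constant. In particular, consistency $1.812$ is compatible with the best possible worst-case ratio of $2$. The constant $\Gamma$ cannot be lowered for any $\lambda$. We also obtain the optimal tradeoffs for fractional covers and for bipartite graphs in which both sides arrive online.

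## Introduction

In online weighted vertex cover, each arriving vertex reveals its weight and its edges to earlier vertices. The algorithm has to cover these edges at once and can never give up a selected vertex. Lu, Ren, and Liu (2026) introduced a learning-augmented version in which each arrival carries one bit of advice, recommending either the new vertex or all of its earlier neighbors. An algorithm is **$r$-robust** if it pays at most $r$ times the optimum. It is **$c$-consistent** if it pays at most $c$ times the cost of following the advice.

Their results match the tradeoffs of learning-augmented ski rental. For bipartite graphs with one offline side, they attain the optimal randomized tradeoff $c=r\ln\frac r{r-1}$. For general graphs, they attain the optimal deterministic tradeoff $(c-1)(r-1)=1$. They list better randomized algorithms as an open direction.

There is reason to doubt that such algorithms exist on general graphs. Fractional covers cannot be rounded there without loss. Moreover, Lu, Xiao, and Fang (2026) have since proved that, without advice, randomization does not improve on the deterministic ratio of $2$. This leads to our question:

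> *Does randomization improve the robustness–consistency tradeoff on general graphs, and by exactly how much?*

**Our Contributions.** Let $s_\star\approx1.19968$ be the positive solution of $s\tanh s=1$, and put
$$
\Gamma=\frac{e^2(s_\star^2-1)}4\approx0.81137 .
$$

1. For $\lambda\in(0,\Gamma^{-1/2}]$, we give a $(1+\frac1\lambda)$-robust and $(1+\Gamma\lambda)$-consistent fractional algorithm. It can be rounded without loss on bipartite graphs with two labeled online sides (Theorem 1).
2. As our main result, we attain the same guarantees for every $\lambda\in(0,1]$ with a randomized **integral** algorithm on **general** graphs (Theorem 2).
3. We show that every algorithm satisfies $(c-1)(r-1)\ge\Gamma$, even if consistency is required only for perfect advice (Theorem 3). As a consequence, a randomized integral algorithm can achieve $(r,c)$ on general graphs **if and only if $r\ge2$ and $(c-1)(r-1)\ge\Gamma$** (Theorem 4).

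The table compares bounds on the consistency of randomized integral algorithms on general graphs.

| Robustness $r$ | Previous lower bound | Previous upper bound | Exact value (this paper) |
|---|---|---|---|
| $2$ | $1.386$ | $2$ | $1.811$ |
| $3$ | $1.216$ | $1.5$ | $1.406$ |
| $5$ | $1.116$ | $1.25$ | $1.203$ |
| any $r\ge 2$ | $r\ln\frac r{r-1}$ | $1+\frac1{r-1}$ | $1+\frac\Gamma{r-1}$ |

**Our Techniques.** The vertices not yet recommended by the advice form an independent set, so the advice supplies a partial bipartition. We cover edges between the two classes by water-filling with one random threshold. We cover edges inside the recommended class by a local-ratio step, performed separately for each value of that threshold.

Two difficulties arise. The two procedures must share one robustness budget, and a later recommendation can move a vertex from one class to the other. We resolve both by water-filling dual loads instead of selection probabilities. An unrecommended vertex is selected with a probability that may be smaller than its load pays for. The difference is spent when the vertex becomes recommended, at which point the advice pays for that vertex too.

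For the lower bound, we rescale the two sides of a complete bipartite graph. This turns robustness and consistency into the symmetric side budgets of Lu, Xiao, and Fang (2026).

## Related Work

**Learning-Augmented Ski Rental Problem.** Purohit, Svitkina, and Kumar (2018) gave deterministic and randomized tradeoffs for ski rental, and Wei and Zhang (2020) proved them optimal. Ski rental is vertex cover on a star. Theorem 3 shows that stars are not the hardest instances for randomized algorithms, although they are for deterministic ones.

**Learning-Augmented Online Covering Problem.** Bamas, Maggiori, and Svensson (2020) brought predictions into the online primal-dual method. The work closest to ours is that of Lu, Ren, and Liu (2026). We use their model unchanged. We also borrow two of their ideas: a water-filling budget that depends on the advice bit, and a selection rule that changes when a vertex is recommended.

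**Online Vertex Cover.** Wang and Wong (2015) obtained the fractional ratio $1+\sqrt\Gamma\approx1.901$ on general graphs. The allocation functions below and the charging method in Theorem 1 are theirs. Lu, Xiao, and Fang (2026) proved that this ratio is optimal and that the optimal randomized integral ratio is $2$. Under edge arrivals, the ratio is $2$ even for fractional covers (Tang and Zhang 2026). These three papers do not consider advice. The local-ratio step is due to Bar-Yehuda and Even (1985).

## Preliminaries

**Bipartite and General Graphs.** The input is a graph $G=(U\cup V,E)$ with weights $w_u\ge0$. We write $w(S)=\sum_{u\in S}w_u$. The offline set $U$ is independent, known in advance, and possibly empty. When $v\in V$ arrives, it reveals $w_v$ and the set $N(v)$ of its offline or previously arrived neighbors. In the *two-sided bipartite* model, $G$ is bipartite and each vertex also reveals its side.

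An integral algorithm maintains a growing vertex cover. A fractional algorithm maintains nondecreasing values $y_u\in[0,1]$ with $y_u+y_v\ge1$ on every revealed edge, and pays $\sum_uw_uy_u$.

**Advice.** Each $v\in V$ comes with a bit $a_v$. Bit $1$ recommends $v$, and bit $0$ recommends every vertex of $N(v)$. The recommended vertices form the cover
$$
\widehat C=\{v\in V:a_v=1\}\cup\bigcup_{v\in V:\,a_v=0}N(v),
$$
and $\mathrm{ADVICE}=w(\widehat C)$.

**Performance Measures.** The graph and the advice are fixed independently of the algorithm's random choices. Robustness $r$ means $\mathbb E[\mathrm{ALG}]\le r\cdot\mathrm{OPT}$, and consistency $c$ means $\mathbb E[\mathrm{ALG}]\le c\cdot\mathrm{ADVICE}$. Both must hold for all inputs and all advice.

**Allocation Functions.** For $K>0$ and $y\in[0,1]$, define
$$
D_K(y)=K+y(1-y),\qquad g_K(y)=\sqrt{K+\tfrac14}\,\exp\left(\int_{1/2}^y\frac{1-t}{D_K(t)}\,dt\right).
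$$
Up to reflection, these are the functions of Wang and Wong (2015). The following known properties are verified in the supplementary material.

**Lemma 1.** *The function $g=g_K$ is positive, strictly increasing, and concave, and*
$$
g(y)g(1-y)=D_K(y),\qquad g'(y)g(1-y)=1-y .
$$
*The minimum of $g_K(1)^2$ over $K>0$ is $\Gamma$. It is attained at $K_\star=(s_\star^2-1)/4$.*

Both algorithms use $q=g_{K_\star}/\sqrt\Gamma$. This function is positive, strictly increasing, and concave, and it satisfies
$$
q(1)=1,\qquad \Gamma\,q'(y)\,q(1-y)=1-y. \tag{1}
$$

## Online Two-Sided Bipartite Vertex Cover with Advice

We begin with a fractional algorithm that works on every graph and can be rounded in the two-sided bipartite model.

**Algorithm Description.** Fix $\lambda\in(0,\Gamma^{-1/2}]$, so that $\Gamma\lambda\le1/\lambda$. Define the budgets
$$
f(y,0)=\frac{q(1-y)}\lambda,\qquad f(y,1)=\Gamma\lambda\,q(1-y).
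$$

> **Algorithm 1: Fractional Vertex Cover with Advice**
>
> Set $y_u=0$ for $u\in U$. When $v$ arrives:
>
> 1. Find the largest $y\in[0,1]$ with $\sum_{u\in N(v)}w_u(y-y_u)^+\le w_vf(y,a_v)$.
> 2. Set $y_u\leftarrow\max\{y_u,y\}$ for $u\in N(v)$, and set $y_v\leftarrow1-y$.

In the two-sided bipartite model we apply the rounding that Wang and Wong (2015) attribute to Buchbinder. Draw $\theta$ uniformly from $(0,1)$ at the start. Select a left vertex $u$ once $y_u\ge\theta$, and a right vertex $u$ once $y_u\ge1-\theta$. This gives a growing cover that contains each $u$ with probability $y_u$.

**Robustness and Consistency Analysis.**

**Theorem 1.** *For $\lambda\in(0,\Gamma^{-1/2}]$, Algorithm 1 is $(1+\frac1\lambda)$-robust and $(1+\Gamma\lambda)$-consistent. The same holds for its rounding in the two-sided bipartite model.*

*Proof.* Step 2 ensures feasibility. Fix a vertex cover $S$. The algorithm pays at most $w(S)$ on $S$, and we charge its remaining cost to $S$. Consider an arrival $v$ with level $y$.

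If $v\in S$, charge to $v$ the cost of raising the vertices of $N(v)\setminus S$. This is at most $w_vf(y,a_v)$.

If $v\notin S$, then $N(v)\subseteq S$, and only $w_v(1-y)$ needs to be charged. We may assume $y<1$, so the constraint in Step 1 is tight. Put $\kappa_0=\Gamma\lambda$ and $\kappa_1=1/\lambda$. By (1), $(1-y)/f(y,a)=\kappa_aq'(y)$. Concavity gives
$$
w_v(1-y)=\kappa_{a_v}q'(y)\sum_{u\in N(v)}w_u(y-y_u)^+\le\kappa_{a_v}\sum_{u\in N(v)}w_u\bigl(q(y)-q(y_u)\bigr)^+,
$$
where $y_u$ is the value before the update. Charge each neighbor its term on the right.

Let $u\in S$ have initial value $y^0_u$. It is charged at most $w_uq(y^0_u)/\lambda$ on arrival, or nothing if it is offline. Its later charges sum to at most $w_u(1-q(y^0_u))/\lambda$. The total is at most $w_u/\lambda$, which proves robustness.

Now take $S=\widehat C$. A vertex $u$ with $a_u=0$ is charged nothing on arrival, since $N(u)\subseteq S$. Every arrival charge is therefore at most $\Gamma\lambda w_uq(y^0_u)$. Every online vertex outside $S$ has bit $0$, so the later charges sum to at most $\Gamma\lambda w_u(1-q(y^0_u))$. This proves consistency. ∎

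**Remark 1.** At $\lambda=\Gamma^{-1/2}$ the two budgets coincide, and Algorithm 1 is the algorithm of Wang and Wong.

## Online Vertex Cover with Advice

We now obtain the same tradeoff with integral covers on arbitrary graphs. Fix $\lambda\in(0,1]$.

**Algorithm Description.** Define $h:[0,1]\to[0,1]$ by $h(x)=0$ for $x\le q(0)$ and $h(x)=q^{-1}(x)$ otherwise. It is continuous and nondecreasing, and $h(1)=1$. Concavity gives $q(y)\ge y$, so
$$
h(x)\le x\le q(h(x)),\qquad\text{and}\qquad x=q(h(x))\ \text{ whenever }h(x)>0. \tag{2}
$$

Let $P$ be the set of vertices recommended so far. The algorithm stores

- a *load* $x_u\in[0,1]$ for each revealed vertex $u\notin P$;
- a *residual weight function* $\rho_u:(0,1)\to[0,w_u]$ for each $u\in P$.

This state evolves deterministically. For each $t\in(0,1)$, it defines a set of revealed vertices
$$
C(t)=\{u\notin P:t\le h(x_u)\}\ \cup\ \{u\in P:\rho_u(t)=0\}.
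$$
The algorithm follows $C(\theta)$ for a single random $\theta$.

> **Algorithm 2: Randomized Vertex Cover with Advice**
>
> Draw $\theta$ uniformly from $(0,1)$. Set $P=\emptyset$, and set $x_u=0$ for $u\in U$.
>
> **When $v$ arrives with $a_v=0$:**
>
> 1. For each $u\in N(v)\setminus P$, add $u$ to $P$ and set $\rho_u(t)\leftarrow w_u\mathbf 1[t>x_u]$.
> 2. Find the smallest $x\in[0,1]$ with
> $$\lambda\sum_{u\in N(v)}\int_{h(x)}^1\rho_u(t)\,dt=w_vx. \tag{3}$$
> 3. Set $x_v\leftarrow x$. For all $u\in N(v)$ and $t>h(x)$, set $\rho_u(t)\leftarrow0$.
>
> **When $v$ arrives with $a_v=1$:**
>
> 4. Find the smallest $x\in[0,1]$ with
> $$\sum_{u\in N(v)\setminus P}w_u(x-x_u)^+=\lambda w_v\bigl(1-h(x)\bigr). \tag{4}$$
> 5. Set $x_u\leftarrow\max\{x_u,x\}$ for $u\in N(v)\setminus P$. Add $v$ to $P$ and set $\rho_v(t)\leftarrow w_v\mathbf 1[t\le h(x)]$.
> 6. For each $u\in N(v)\cap P$ in turn, compute the pointwise minimum $\delta_{uv}=\min\{\rho_u,\rho_v\}$ and subtract it from both $\rho_u$ and $\rho_v$.
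>
> **After each arrival,** select all vertices of $C(\theta)$.

**Robustness and Consistency Analysis.** We prove three lemmas, which give feasibility, robustness, and consistency in that order.

**Lemma 2.** *Algorithm 2 is well defined. For every $t\in(0,1)$, the set $C(t)$ never loses a vertex and is a vertex cover after each arrival.*

*Proof.* Both sides of (3) and (4) are continuous in $x$. In (3), the left side is at least the right side at $x=0$ and at most the right side at $x=1$. In (4), these inequalities are reversed. Hence each equation has a smallest solution.

Loads only increase and residual weights only decrease. A vertex could therefore leave $C(t)$ only by changing class in Step 1. But if $u\in C(t)$ before that step, then $t\le h(x_u)\le x_u$, and so $\rho_u(t)=0$ afterwards.

Consider a new edge $(u,v)$, and put $y=h(x)$.

- If $a_v=0$, Step 3 puts $v$ in $C(t)$ for $t\le y$ and $u$ in $C(t)$ for $t>y$.
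- If $a_v=1$ and $u\notin P$, Step 5 puts $u$ in $C(t)$ for $t\le y$ and $v$ in $C(t)$ for $t>y$.
- If $a_v=1$ and $u\in P$, Step 6 makes $\rho_u(t)$ or $\rho_v(t)$ zero.

The edge is covered in each case. ∎

**Lemma 3.** *There are numbers $z_e\ge0$ for $e\in E$ such that $\sum_{e\ni u}z_e\le w_u$ for every vertex $u$, and*
$$
\mathbb E[w(C(\theta))]\le\Bigl(1+\frac1\lambda\Bigr)\sum_{e\in E}z_e .
$$

*Proof.* Give each revealed vertex an account
$$
m_u=\begin{cases}w_ux_u,&u\notin P,\\[2pt] w_u-\int_0^1\rho_u(t)\,dt,&u\in P,\end{cases}
$$
and let $m_u=0$ before $u$ is revealed. Then
$$
w_u\Pr[u\in C(\theta)]\le m_u\le w_u. \tag{5}
$$
For $u\notin P$, this follows from $h(x_u)\le x_u\le1$. For $u\in P$, the function $w_u-\rho_u(t)$ takes values in $[0,w_u]$ and equals $w_u$ whenever $u\in C(t)$.

Step 1 changes no account, since $w_u-w_u(1-x_u)=w_ux_u$. Each edge $(u,v)$ is processed in exactly one of Steps 3, 5, and 6. We define $z_{uv}$ from the values just before that update, writing $y=h(x)$.

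- *Step 3.* Let $z_{uv}=\lambda\int_y^1\rho_u(t)\,dt$. The account $m_u$ grows by $z_{uv}/\lambda$. By (3), the new account $m_v=w_vx$ is the sum of these $z_{uv}$.
- *Step 5.* Let $z_{uv}=w_u(x-x_u)^+$. The account $m_u$ grows by $z_{uv}$. By (4), the new account $m_v=w_v(1-y)$ is the sum of these $z_{uv}/\lambda$.
- *Step 6.* Let $z_{uv}=\int_0^1\delta_{uv}(t)\,dt$. Both accounts grow by $z_{uv}$.

Thus each edge $e$ contributes $z_e$ to one endpoint and either $z_e$ or $z_e/\lambda$ to the other. The accounts receive nothing else. Since $\lambda\le1$,
$$
\sum_{e\ni u}z_e\le m_u\quad\text{for all }u,\qquad\sum_um_u\le\Bigl(1+\frac1\lambda\Bigr)\sum_ez_e .
$$
Together with (5), this proves the lemma. ∎

**Lemma 4.** *After every arrival, $\mathbb E[w(C(\theta)\setminus P)]\le\Gamma\lambda\,w(P)$.*

*Proof.* Let
$$
\psi(t)=\Gamma\lambda\,q'(1-t)=\frac{\lambda t}{q(t)},
$$
where the second equality is (1). The function $\psi$ is nonnegative, and it is nondecreasing because $q$ is concave. Also,
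$$
\int_0^y\psi(t)\,dt=\Gamma\lambda\bigl(1-q(1-y)\bigr)\le\Gamma\lambda. \tag{6}
$$
Define a potential over the revealed vertices by
$$
\Phi=\sum_{u\notin P}w_uh(x_u)+\sum_{u\in P}\int_0^1\psi(t)\rho_u(t)\,dt .
$$
The first sum is $\mathbb E[w(C(\theta)\setminus P)]$, and the second is nonnegative. Initially $\Phi=0$. It suffices to show that each step increases $\Phi$ by at most $\Gamma\lambda$ times the weight it adds to $P$. Again write $y=h(x)$.

*Step 1.* A vertex $u$ that joins $P$ loses its term in the first sum. By (6), its new term in the second sum is at most $\Gamma\lambda w_u$.

*Step 3.* The first sum grows by $w_vy$, and the second does not grow. This settles the case $y=0$. If $y>0$, then $x=q(y)$ by (2). By (3) and the monotonicity of $\psi$, the second sum falls by at least
$$
\psi(y)\sum_{u\in N(v)}\int_y^1\rho_u(t)\,dt=\frac{\lambda y}{q(y)}\cdot\frac{w_vq(y)}\lambda=w_vy .
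$$
So $\Phi$ does not increase.

*Step 5.* The first sum grows by
$$
\Delta=\sum_{u\in N(v)\setminus P}w_u\bigl(y-h(x_u)\bigr)^+ .
$$
We claim that $\Delta\le\Gamma\lambda w_vq(1-y)$. If $y=0$, then $\Delta=0$. If $y=1$, then $x=1$, and (4) forces $w_u(1-x_u)=0$ for every $u$ in the sum. Again $\Delta=0$.

Suppose $0<y<1$. Then $x=q(y)$ and $q'(y)>0$. Whenever $h(x_u)<y$, (2) and concavity give
$$
x-x_u\ge q(y)-q(h(x_u))\ge q'(y)\bigl(y-h(x_u)\bigr).
$$
Multiply by $w_u$, sum, and apply (4) and (1). This yields
$$
\Delta\le\frac{\lambda w_v(1-y)}{q'(y)}=\Gamma\lambda w_vq(1-y),
$$
as claimed. By (6), the new term of $v$ in the second sum is $\Gamma\lambda w_v(1-q(1-y))$. Hence $\Phi$ grows by at most $\Gamma\lambda w_v$, while $v$ joins $P$.

*Step 6.* Residual weights only decrease, so $\Phi$ does not increase. ∎

**Theorem 2.** *For every $\lambda\in(0,1]$, Algorithm 2 maintains an integral vertex cover of a general weighted graph, and is $(1+\frac1\lambda)$-robust and $(1+\Gamma\lambda)$-consistent.*

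*Proof.* Lemma 2 shows that the algorithm is a valid online algorithm whose cover is $C(\theta)$. For any vertex cover $S$, the numbers in Lemma 3 satisfy
$$
\sum_ez_e\le\sum_{u\in S}\sum_{e\ni u}z_e\le w(S).
$$
Taking $S$ optimal gives robustness. At the end of the input, $P=\widehat C$. By Lemma 4,
$$
\mathbb E[\mathrm{ALG}]\le w(P)+\mathbb E[w(C(\theta)\setminus P)]\le(1+\Gamma\lambda)\,\mathrm{ADVICE}.\qquad∎
$$

**Remark 2.** At $\lambda=1$, the algorithm is $2$-robust and $1.812$-consistent. A deterministic $2$-robust algorithm cannot have consistency below $2$ (Lu, Ren, and Liu 2026, Theorem 4, with $\lambda\to1$). Randomization therefore makes the advice useful at no cost in the worst-case ratio.

**Remark 3.** The residual weights are step functions. Each vertex creates at most two breakpoints, one on arrival and one in Step 1. An arrival thus requires solving one monotone equation in one variable, plus polynomially many arithmetic operations.

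## Lower Bounds for Robustness–Consistency Tradeoffs

We use complete bipartite graphs whose sides $A$ and $B$ both arrive online. For a fractional solution, write $Y(S)=\sum_{u\in S}w_uy_u$. We need the following fact.

**Lemma 5** (Lu, Xiao, and Fang 2026, Property 1). *Let $0<\beta<\sqrt\Gamma$. No deterministic fractional algorithm maintains*
$$
Y(B)\le\beta\,w(A)\qquad\text{and}\qquad Y(A)\le\beta\,w(B) \tag{7}
$$
*after every arrival on all complete bipartite inputs with positive rational weights.*

They prove this already for unit weights. To keep the paper self-contained, the supplementary material proves the weighted form stated here.

**Theorem 3.** *Consider a randomized algorithm, integral or fractional, on unit-weight complete bipartite graphs with two labeled online sides. Suppose that, for some constant $C_0$, it satisfies $\mathbb E[\mathrm{ALG}]\le r\,\mathrm{OPT}+C_0$ for all advice, and $\mathbb E[\mathrm{ALG}]\le c\,\mathrm{OPT}+C_0$ whenever $\widehat C$ is an optimal cover. Then*
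$$
(c-1)(r-1)\ge\Gamma .
$$

*Proof.* Clearly $c,r\ge1$. Suppose that $(c-1)(r-1)<\Gamma$. After increasing $c$ and $r$ slightly, we may assume that both exceed $1$.

Give bit $1$ to every vertex of $A$ and bit $0$ to every vertex of $B$. Then $\widehat C=A$ at all times. Let $y_u$ be the expected value that the algorithm assigns to $u$. These expectations define a deterministic fractional algorithm.

Fix a prefix of the input, and extend it by $|A|$ new vertices on side $B$. The new vertices can be matched to $A$, so $\widehat C=A$ is optimal. The algorithm pays at least $|A|$ on this matching, in addition to its earlier payment on $B$. Extending instead by $|B|$ vertices on side $A$ gives the symmetric bound from robustness. Hence every prefix satisfies
$$
Y(B)\le(c-1)|A|+C_0,\qquad Y(A)\le(r-1)|B|+C_0. \tag{8}
$$

Put $\gamma=\sqrt{(r-1)/(c-1)}$. For each positive integer $n$, we simulate weighted inputs as follows. Replace a vertex of weight $w$ by $\lceil n\gamma w\rceil$ consecutive unit vertices if it lies in $A$, and by $\lceil nw\rceil$ if it lies in $B$. Assign it the average value of its copies. These averages are nondecreasing and cover every edge.

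There are countably many finite inputs with rational weights. By a diagonal argument, the averages converge on all of them along one subsequence of $n$. The limit is again an online fractional algorithm. Dividing (8) by $n$ shows that it satisfies
$$
Y(B)\le(c-1)\gamma\,w(A),\qquad\gamma\,Y(A)\le(r-1)\,w(B).
$$
This is (7) with $\beta=\sqrt{(c-1)(r-1)}<\sqrt\Gamma$, contradicting Lemma 5. ∎

**Theorem 4.** *On general graphs, an $r$-robust and $c$-consistent randomized integral algorithm exists if and only if*
$$
r\ge2\qquad\text{and}\qquad(c-1)(r-1)\ge\Gamma .
$$
*For fractional algorithms on general graphs, and for randomized integral algorithms in the two-sided bipartite model, the same holds with $r\ge1+\sqrt\Gamma$ in place of $r\ge2$.*

*Proof.* For sufficiency, apply Theorem 2 or Theorem 1 with $\lambda=1/(r-1)$. The product bound is necessary by Theorem 3. An $r$-robust algorithm is also $r$-consistent, so Theorem 3 gives $r\ge1+\sqrt\Gamma$ as well.

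Finally, fixing every advice bit to $0$ turns an $r$-robust algorithm into an $r$-competitive algorithm without advice. Lu, Xiao, and Fang (2026, Theorem 2) proved that no randomized integral algorithm has competitive ratio below $2$ under general vertex arrivals. Hence $r\ge2$ in the first setting. ∎

## Conclusion

Randomization lowers the excess consistency $c-1$ on general graphs by exactly the factor $\Gamma\approx0.8114$, at every feasible level of robustness. For $r\ge2$, integral covers of arbitrary graphs have the same optimal tradeoff as fractional covers of complete bipartite graphs.

Algorithm 2 relies on seeing all edges of an arriving vertex together. Natural next questions are the optimal randomized tradeoffs under edge arrivals and with submodular costs.

## Supplementary Material

**Proof of Lemma 1.** Positivity and strict monotonicity are clear from the definition. The functions $g(y)g(1-y)$ and $D_K(y)$ agree at $y=\frac12$, and both have logarithmic derivative $(1-2y)/D_K(y)$. They are therefore equal. It follows that
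$$
g'(y)=\frac{(1-y)g(y)}{D_K(y)}=\frac{1-y}{g(1-y)},\qquad g''(y)=-\frac K{g(y)g(1-y)^2}<0 .
$$
Put $s=\sqrt{1+4K}$. Since $g(0)g(1)=K$,
$$
g(1)^2=K\exp\left(\int_0^1\frac{1-t}{D_K(t)}\,dt\right)=\frac{s^2-1}4\left(\frac{s+1}{s-1}\right)^{1/s}.
$$
The logarithmic derivative in $s$ is $\bigl(2s-\ln\frac{s+1}{s-1}\bigr)/s^2$. Its numerator is strictly increasing and vanishes exactly when $s\tanh s=1$. The minimum is thus attained at $s_\star$, where the last factor above equals $e^2$. ∎

**Proof of Lemma 5.** Like the proof of Lu, Xiao, and Fang, this proof varies the parameter of the allocation function. We use an extremal argument in place of their explicit adversary.

Suppose that an algorithm maintains (7) with $\beta<\sqrt\Gamma$. A *state* is its solution after some finite input. For $g=g_K$ and a side $S$, let
$$
\mu_S=\min_{u\in S}y_u\quad(\text{with }\mu_S=1\text{ if }S=\emptyset),\qquad\pi_S=g'(\mu_S).
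$$
Feasibility gives $\mu_A+\mu_B\ge1$. Also, $0\le\pi_S\le g'(0)=1/g(1)$. For a real number $b$, define
$$
T_A=Y(B)+\sum_{u\in A}w_u\bigl(g(1)-g(y_u)\bigr),\qquad\sigma_A=b\,w(A)-T_A,
$$
and define $T_B$ and $\sigma_B$ symmetrically. By (7),
$$
0\le T_S\le\bigl(\beta+g(1)-g(0)\bigr)w(S). \tag{S1}
$$
Let $b(K)$ be the least $b\ge\beta$ for which every state satisfies
$$
\sigma_B+\pi_B\sigma_A\ge0\qquad\text{and}\qquad\sigma_A+\pi_A\sigma_B\ge0. \tag{S2}
$$
If $B$ is empty, then $\sigma_B=\pi_B=0$ and the first inequality holds for every $b$. The same applies to $A$ and the second inequality. Thus $b(K)$ is the larger of $\beta$ and the supremum of the ratios
$$
\frac{T_B+\pi_BT_A}{w(B)+\pi_Bw(A)}\qquad(B\ne\emptyset) \tag{S3}
$$
and their symmetric counterparts.

*Step 1: choosing $K$.* Restrict $K$ to a compact subinterval of $(0,\infty)$. There $g_K(y)$ is uniformly continuous in $(K,y)$ and bounded away from zero. So the quantities $T_S/w(S)$, for nonempty $S$, are bounded and equicontinuous in $K$ over all states. A small change in $K$ multiplies $\pi_S=(1-\mu_S)/g_K(1-\mu_S)$ by a factor uniformly close to $1$. The ratios (S3) are weighted averages of the quantities $T_S/w(S)$, so they are equicontinuous too. Hence $b(K)$ is continuous.

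We have $g(1)-g(0)\le g'(0)=1/g(1)\le K^{-1/2}$. By (S1), $b(K)\to\beta$ as $K\to\infty$.

On an input with a single vertex, (7) forces its value to be $0$. Therefore
$$
b(K)\ge g(1)-g(0)=g(1)-\frac K{g(1)}\ge\sqrt\Gamma-\frac K{\sqrt\Gamma},
$$
which exceeds $\beta$ for small $K$. By continuity, we can fix $K$ so that $b=b(K)$ satisfies
$$
\beta<b<\sqrt\Gamma\le g(1).
$$
We will show that (S2) also holds with a smaller $b$, which is a contradiction.

*Step 2: lowering the multiplier.* Write $L(\nu)=\sigma_B+\nu\sigma_A$. Let $\chi(\mu)=(g(\mu)-g(0))/\mu$, with $\chi(0)=g'(0)$. By concavity, $\chi$ is nonincreasing and $\chi\ge g'$. We claim that every state satisfies
$$
L(\nu')\le e^{(\nu-\nu')/g(0)}L(\nu)\qquad\text{if }\pi_B\le\nu\le\chi(\mu_B)\text{ and }0\le\nu'\le\nu. \tag{S4}
$$

If $\sigma_A\ge0$, then $L(\nu')\le L(\nu)$ and $L(\nu)\ge L(\pi_B)\ge0$, so the claim holds.

If $\sigma_A<0$, then (S2) gives $0<-\sigma_A\le\pi_A\sigma_B$, so $\sigma_B>0$. Since $\pi_A\le g'(1-\mu_B)=\mu_B/g(\mu_B)$, we have
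$$
\nu\pi_A\le1-\frac{g(0)}{g(\mu_B)}\le1-\frac{g(0)}{g(1)} .
$$
Consequently,
$$
L(\nu)\ge(1-\nu\pi_A)\sigma_B\ge\frac{g(0)}{g(1)}\sigma_B\ge g(0)\pi_A\sigma_B\ge-g(0)\sigma_A>0 .
$$
Now (S4) follows from $L(\nu')=L(\nu)-(\nu-\nu')\sigma_A$.

*Step 3: one arrival.* Take a state with $B\ne\emptyset$, and add a vertex of weight $\delta$ to $A$. Write $\mu,\pi,L$ for $\mu_B,\pi_B,L$ before the arrival, and $\bar\mu,\bar\pi,\bar L$ for their values afterwards. Put $\nu=\min\{\pi,\chi(\bar\mu)\}$, so that $\bar\pi\le\nu\le\pi$. We bound the contribution of each vertex to $\bar L(\nu)-L(\nu)$.

- A vertex $u\in B$ raised from $y$ to $\bar y>y$ contributes $w_u[g(\bar y)-g(y)-\nu(\bar y-y)]$. The slope of this chord of $g$ is at most $g'(y)\le\pi$. It is also at most $\chi(\bar y)\le\chi(\bar\mu)$. So the contribution is nonpositive.
- An old vertex $u\in A$ raised from $y$ to $\bar y$ contributes $w_u[\nu(g(\bar y)-g(y))-(\bar y-y)]$. Here $y\ge1-\mu$, so $\nu g'(y)\le g'(\mu)g'(1-\mu)=\mu(1-\mu)/D_K(\mu)<1$. This contribution is also nonpositive.
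- The new vertex, with value $y\ge1-\bar\mu$, contributes $\delta[\nu(b-g(1)+g(y))-y]$. We have $b\le g(1)$ and $y=g(y)g'(1-y)\ge g(y)\bar\pi$. So it contributes at most $\delta g(1)(\pi-\bar\pi)$.

Apply (S4) from $\pi$ to $\nu$ in the old state, and from $\nu$ to $\bar\pi$ in the new state. This gives
$$
\bar L(\bar\pi)\le e^{(\pi-\bar\pi)/g(0)}\bigl(L(\pi)+\delta g(1)(\pi-\bar\pi)\bigr). \tag{S5}
$$

*Step 4: many arrivals.* Start from any state with $B\ne\emptyset$, and add $j$ vertices of weight $\delta$ to $A$. Mark the resulting state with a superscript $(j)$. Iterate (S5), and then use (S4) to lower the multiplier to $0$. The multiplier decreases by at most $1/g(1)$ in total, and $g(0)g(1)=K$. Hence
$$
\sigma_B^{(j)}\le e^{1/K}\bigl(L(\pi_B)+\delta\bigr).
$$
Feasibility and (7) give $j\delta(1-\mu_B^{(j)})\le\beta w(B)$, so $\mu_B^{(j)}\to1$. By (7) again,
$$
\sigma_B^{(j)}\ge\bigl(b-\beta-g(1)+g(\mu_B^{(j)})\bigr)w(B)\longrightarrow(b-\beta)w(B).
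$$
Letting $j\to\infty$ and then $\delta\to0$, we find that the starting state satisfies
$$
\sigma_B+\pi_B\sigma_A\ge e^{-1/K}(b-\beta)\,w(B). \tag{S6}
$$
In that state, we also have
$$
\pi_Bw(A)\le\frac{(1-\mu_B)w(A)}{g(0)}\le\frac{Y(A)}{g(0)}\le\frac{\beta\,w(B)}{g(0)} .
$$
Lowering $b$ by $\varepsilon$ therefore lowers the left side of (S6) by at most $\varepsilon(1+\beta/g(0))\,w(B)$. For a sufficiently small $\varepsilon\in(0,b-\beta)$, independent of the state, the first inequality of (S2) still holds. By symmetry, so does the second. This contradicts the minimality of $b(K)$. ∎
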